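# Dimension-Free Convexity of Joint Chance Constraints with Well-Conditioned Gaussian and Gaussian-Mixture Coefficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint chance constraints $\mathbb P[Ax+y\in C]\ge\theta$, where $C$ is any closed convex set and $A$ is a random matrix with correlated entries. Suppose that $A$ is Gaussian and that its covariance has condition number at most $\kappa$, or more generally is within a factor $\kappa$ of a positive definite Kronecker product. We prove that the feasible set is convex whenever $1-\theta\le e^{-6\kappa}$. If $\kappa\le4$, then $\theta\ge0.9$ suffices. These levels do not depend on the size of $A$, on its mean, or on $C$. For $\kappa>4$, a $2\times2$ example is nonconvex at $1-\theta=e^{-(\kappa-4)/8}$, so the exponent has the optimal order.

The proof gives a concavity inequality that survives mixing. We deduce convexity of the distributionally robust constraint for every ambiguity set of Gaussian mixtures over a compact parameter set with a covariance floor. The required level is explicit and depends only on the eigenvalue bounds and the Bures–Wasserstein diameter of the parameter set. The main tool is a Stein-type inequality for a Gaussian measure conditioned on a convex set.

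## 1. Introduction

Consider the distributionally robust program

$$
\min_{(x,y)\in\mathcal X}\ c^\top(x,y)\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathfrak D}\ \mathbb P[Ax+y\in C]\ \ge\ \theta. \tag{DR-J}
$$

Here $A$ is a random $p\times n$ matrix, $C\subseteq\mathbb R^p$ is closed and convex, $\theta\in(0,1)$, and $\mathfrak D$ is a family of Gaussian mixtures. The set $\mathcal X\subseteq\mathbb R^n\times\mathbb R^p$ collects the deterministic constraints.

An orthant $C$ gives a system of $p$ random linear inequalities. Other choices give conic constraints, linear matrix inequalities, or feasibility of a second stage with fixed recourse. A random right-hand side is obtained by fixing one coordinate of $x$.

### 1.1. The Covariance Floor as a Source of Convexity

Dey and Mehrotra [8] treat the case $p=1$ with a Wasserstein-2 ambiguity set on the mixture parameters. They assume that the parameters lie in a compact set on which all covariances are at least $\delta I$. They use this assumption for continuity and finite convergence, and their algorithm solves nonconvex mixed-integer master problems.

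We show that the same assumption makes the constraint convex at high service levels, for any number of rows. The main difficulty is already present for one Gaussian matrix, a case studied since Prékopa [20].

Moving $x$ in a direction $h$ orthogonal to $x$ adds a multiple of $Ah$ to $Ax$. One part of $Ah$ is correlated with $Ax$. It deforms the covariance and can destroy convexity. The floor ensures that a fixed share of $Ah$ is independent noise, which lowers the satisfaction probability at second order. We prove that the second effect dominates below a risk level that depends only on the conditioning.

### 1.2. Contributions

**1.2.1. A dimension-free level of optimal order.** Theorems 1 and 3 concern a Gaussian matrix whose covariance is within a factor $\kappa$ of a positive definite Kronecker product.

| Conditioning | Level | Feasible set |
|---|---|---|
| $\kappa=1$ | $\theta>1/2$ | convex (classical) |
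| $\kappa\le4$ | $\theta\ge0.9$ | convex |
| $\kappa\le5.3$ | $\theta\ge0.95$ | convex |
| any $\kappa$ | $1-\theta\le e^{-6\kappa}$ | convex |
| $\kappa>4$ | $1-\theta\ge e^{-(\kappa-4)/8}$ | can be nonconvex |

**1.2.2. Ambiguity sets of Gaussian mixtures.** Theorem 2 treats arbitrary families of mixtures whose components satisfy a common conditioning bound. It gives a convex restriction of the robust constraint at every level, and explicit levels above which the restriction is exact.

**1.2.3. A Gaussian inequality.** Proposition 1 bounds the error in Gaussian integration by parts on a convex set of measure $1-\varepsilon>1/2$. The bound is in terms of the second moment lost by conditioning, holds direction by direction, and has a constant of order $1/\log(1/\varepsilon)$ for small $\varepsilon$.

### 1.3. Organization

Section 2 reviews earlier work, and Section 3 states the theorems. Section 4 proves the Gaussian inequalities. Section 5 deduces convexity, and Section 6 gives the nonconvex example. Appendix A lists the published results that we use, and Appendix B contains one computation.

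### 1.4. Notations and Basic Definitions

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\lambda:=\phi/\Phi$. Recall that $\lambda'(z)=-\lambda(z)(z+\lambda(z))<0$. The standard Gaussian measure on $\mathbb R^p$ is $\gamma$, and $g\sim\gamma$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

A parameter $s=(m,Q)$ specifies the Gaussian law $\mathcal N(s)$ of the stacked columns of $A$. The Bures–Wasserstein distance is given by [2]

$$
d_{\rm BW}^2(s,s')=|m-m'|^2+\min\{\|F-F'\|_F^2:\ FF^\top=Q,\ F'F'^\top=Q'\},
$$

where $F$ and $F'$ are square. Let $\mathcal S$ be a Borel set of parameters. We identify $\mathfrak D$ with a nonempty family of mixing laws $\pi$ on $\mathcal S$, and put

$$
G(s;x,y):=\mathcal N(s)[Ax+y\in C],\qquad 
\mathcal F(\theta):=\Big\{(x,y):\inf_{\pi\in\mathfrak D}\int G(s;x,y)\,d\pi(s)\ge\theta\Big\}.
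$$

## 2. Literature Review

Three lines of work are relevant.

### 2.1. Convexity of Gaussian Chance Constraints

For one inequality, convexity at $\theta\ge1/2$ is due to Kataoka [14] and van de Panne and Popp [23]. Lubin, Bienstock and Vielma [17] treat two-sided constraints. Uncertainty confined to the right-hand side is covered by log-concavity [19].

For a random matrix, Prékopa [20] and Burkauskas [4] obtain convexity at $\theta\ge1/2$ when the covariance blocks are multiples of one matrix. This is the case $\kappa=1$. Henrion and Strugarek [12] allow unrelated row covariances. They require independent rows, and their level depends on the norms of the means.

The closest work is that of van Ackooij and Malick [22], continued in [16]. They prove convexity at high levels for elliptical laws, including polyhedral systems with correlated rows. Their spherical-radial argument needs generalized concavity of a radial function, and its level depends on the number of random coefficients. We know of no earlier level for correlated rows, outside the Kronecker case, that is independent of the dimensions and the mean. The results of [12, 22] cover some centered instances with no conditioning bound, so ours do not contain them.

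### 2.2. Gaussian Mixtures and Distributional Robustness

Hu, Sun and Zhu [13] solve Gaussian-mixture chance constraints by branch and bound. Dey and Mehrotra [8] introduce continuous parameter ambiguity and a cutting-surface algorithm. Shen and Jiang [21] prove convexity for data-space Wasserstein balls around log-concave laws, for right-hand side uncertainty and for individual Gaussian constraints.

### 2.3. Gaussian Inequalities

Our second-variation computation adapts the Neumann-problem method of Kolesnikov and Milman [15]. Step 2 of Proposition 1 uses the Poincaré inequality as Courtade, Fathi and Pananjady [7] do for Stein kernels. We apply it at a small scale, using the Gaussian decomposition behind Eldan's stochastic localization [10]. The gain of $\log(1/\varepsilon)$ comes from combining this with Ehrhard's inequality and the logarithmic Sobolev inequality. Lemma 1 uses the remainder in the transport proof of Talagrand's inequality [6].

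## 3. Convexity of the Feasible Set

**Assumption 1.** There are $\kappa\ge1$ and an $n\times n$ matrix $\Omega\succ0$ such that each $(m,Q)\in\mathcal S$ satisfies

$$
\Omega\otimes R\ \preceq\ Q\ \preceq\ \kappa\,\Omega\otimes R
$$

for some $p\times p$ matrix $R\succ0$, which may depend on $(m,Q)$.

The assumption holds if $\delta I\preceq Q\preceq\kappa\delta I$ on $\mathcal S$. Hence it holds for every compact parameter set with a covariance floor. Define

$$
\omega:=\frac{(\kappa-1)^2}{4\kappa},\qquad 
\varepsilon_0:=\begin{cases}1/10,&\kappa\le4,\\ e^{-6\kappa},&\kappa>4.\end{cases}
$$

**Theorem 1 (One Gaussian matrix).** *Let $\mathcal S$ be a single point satisfying Assumption 1. For all $p$, $n$ and closed convex $C$, the set $\mathcal F(\theta)$ is convex in each of the following cases:*

*(i) $1-\theta\le\varepsilon_0$;*

*(ii) $\theta=\Phi(z)$ with $z>0$ and $\omega\,(1+2\lambda(z)/z)\le1$.*

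Part (ii) covers every $\theta>1/2$ when $\kappa=1$, and every $\kappa\le5.3$ when $\theta\ge0.95$.

**Theorem 2 (Ambiguity sets of mixtures).** *Let Assumption 1 hold, and put*

$$
\mathcal K:=\{(x,y): G(s;x,y)\ge1-\varepsilon_0\ \text{ for all } s\in\mathcal S\}.
$$

*Then $\mathcal K$ is convex, and $\mathcal F(\theta)\cap\mathcal K$ is convex for every $\mathfrak D$ and every $\theta$. In each of the following cases $\mathcal F(\theta)\subseteq\mathcal K$, so $\mathcal F(\theta)$ itself is convex.*

*(i) The family $\mathfrak D$ contains a law with atoms $(\hat m_k,\hat Q_k)$ of mass at least $w$. Every $(m,Q)\in\mathcal S$ satisfies $Q=\hat Q_k$ and $|Q^{-1/2}(m-\hat m_k)|\le D$ for some $k$. The level satisfies*

$$
1-\theta\le w\,\Phi\big(\Phi^{-1}(\varepsilon_0)-D\big).
$$

*(ii) We have $\delta I\preceq Q\preceq\kappa\delta I$ on $\mathcal S$. Some law in $\mathfrak D$ gives mass at least $w$ to every closed $d_{\rm BW}$-ball of radius $D$ centered in $\mathcal S$. The level satisfies*

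$$
1-\theta\le w\,\varepsilon_0^{\,2\kappa+1}\,e^{-3D^2/\delta}.
$$

Case (i) with $D=0$ covers nominal finite mixtures and their reweightings, as in the finite-support model of [8]. Case (ii) covers the continuous-support model of [8] at every radius. One may always take $w=1$ and $D=\operatorname{diam}\mathcal S$ in (ii). The level then depends on neither the number of components nor the choice of $\mathfrak D$.

**Theorem 3 (Sharpness).** *Let $\kappa>4$ and $e^{-(\kappa-4)/8}\le1-\theta<1$. There are a Gaussian $2\times2$ matrix $A$ with independent entries and $I\preceq Q\preceq\kappa I$, and a vector $b$, such that $\{x:\mathbb P[Ax\le b]\ge\theta\}$ is not convex.*

Thus a conditioning bound cannot be omitted. Let $\varepsilon^*(\kappa)$ be the largest risk below which the feasible set is convex for all Gaussian instances satisfying Assumption 1. Theorems 1 and 3 give

$$
\frac{\kappa-4}{8}\ \le\ \log\frac1{\varepsilon^*(\kappa)}\ \le\ 6\kappa .
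$$

## 4. Gaussian Measures Conditioned on a Convex Set

In this section $C\ne\mathbb R^p$ is closed and convex, and

$$
P:=\gamma(C)=1-\varepsilon=\Phi(z),\qquad z>0.
$$

Let $X$ have the law of $g$ conditioned on $g\in C$. For $b\in\mathbb R^p$ and a Lipschitz function $f$ on $C$, define

$$
T:=I-\mathbb E[XX^\top],\qquad 
\Lambda_b(f):=\mathbb E\big[b\cdot\nabla f(X)-(b\cdot X)f(X)\big],
$$

$$
\|f\|_*^2:=\mathbb E\big[f(X)^2+|\nabla f(X)|^2\big].
$$

Both $T$ and $\Lambda_b$ would vanish without the conditioning. For a vector field $Z$, put $\|Z\|_*^2:=\sum_j\|Z_j\|_*^2$. Its Gaussian divergence is $\mathsf dZ(q):=\operatorname{div}Z(q)-q\cdot Z(q)$.

### 4.1. A Directional Stein-Type Inequality

**Proposition 1.** *We have $T\succeq0$. For all $b$ and $f$,*

$$
\Lambda_b(f)^2\le\eta\;b^\top Tb\;\|f\|_*^2, \tag{1}
$$

*where one may take*

*(a) $\eta=1+2\lambda(z)/z$, or*

*(b) $\eta=22/\log(1/\varepsilon)$, provided that $\varepsilon<e^{-24}$.*

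*Proof.* **Step 1: localization.** Fix $\tau\in(0,1]$, and let $Y_0\sim\mathcal N(0,(1-\tau)I)$ be independent of $g$. Let $(Y,X)$ have the law of $(Y_0,Y_0+\sqrt\tau g)$ conditioned on the second vector lying in $C$. Then $X$ has the law fixed above, and

$$
\mathbb E[(X-Y)/\tau\mid X]=X. \tag{2}
$$

Put $M(q):=\mathcal N(q,\tau I)(C)$. The law of $Y$ has density $M/P$ with respect to that of $Y_0$. Given $Y=q$, the vector $X$ has law $\mathcal N(q,\tau I)$ conditioned on $C$. We write $\mathbb E_q$ and $\operatorname{Cov}_q$ for this law.

Differentiating $W:=-\log M$ gives

$$
\nabla W(q)=-\frac{\mathbb E_q[X-q]}{\tau},\qquad \nabla^2W(q)=\frac I\tau-\frac{\operatorname{Cov}_q(X)}{\tau^2}.
$$

By (A.2), $0\preceq\nabla^2W\preceq I/\tau$. Set

$$
u:=b\cdot\nabla W,\qquad k:=b^\top\nabla^2W\,b,\qquad S:=\mathbb E\,k(Y).
$$

The Hessian bound implies

$$
|\nabla u|^2\le k/\tau. \tag{3}
$$

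By (A.1), $M=\Phi(H)$ with $H$ concave. Hence $u=-\lambda(H)\partial_bH$, and

$$
k=-\lambda(H)\,\partial_b^2H+\lambda(H)\big(H+\lambda(H)\big)(\partial_bH)^2\ \ge\ \Big(1+\frac H{\lambda(H)}\Big)u^2. \tag{4}
$$

Finally, $k-u^2=-\partial_b^2M/M$ and $\mathbb E\,M(Y_0+q)=\gamma(C-q)$. Therefore

$$
S-\mathbb E\,u(Y)^2=\frac1P\int_C\big(|b|^2-(b\cdot q)^2\big)\,d\gamma(q)=b^\top Tb. \tag{5}
$$

**Step 2: a local bound.** By (A.2), the bilinear form

$$
\mathcal E_q(f_1,f_2):=\mathbb E_q[\nabla f_1\cdot\nabla f_2]-\tau^{-1}\operatorname{Cov}_q(f_1,f_2)
$$

is positive semidefinite. For $\ell(X):=b\cdot X$ we have $\mathcal E_q(\ell,\ell)=\tau k(q)$. Cauchy–Schwarz then gives $\mathcal E_q(\ell,f)^2\le\tau k(q)\,\mathbb E_q|\nabla f|^2$. Also,

$$
\mathbb E_q\Big[b\cdot\nabla f-\frac{b\cdot(X-q)}\tau f\Big]=\mathcal E_q(\ell,f)+u(q)\,\mathbb E_qf.
$$

By (2), averaging the left side over $q=Y$ yields $\Lambda_b(f)$. Thus

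$$
|\Lambda_b(f)|\le\big|\mathbb E[u(Y)f(X)]\big|+\big(\tau S\,\mathbb E|\nabla f(X)|^2\big)^{1/2}. \tag{6}
$$

**Step 3: proof of (a).** Take $\tau=1$, so that $Y=0$ and $H(0)=z$. By (4) and (5),

$$
b^\top Tb=k(0)-u(0)^2\ge z\,u(0)^2/\lambda(z)\ge0.
$$

This proves $T\succeq0$. By (6), $\Lambda_b(f)^2\le(k(0)+u(0)^2)\|f\|_*^2$. Since $k(0)+u(0)^2=b^\top Tb+2u(0)^2$, part (a) follows.

**Step 4: proof of (b).** Choose

$$
L:=\tfrac34\log(1/\varepsilon)>18,\qquad \tau:=6/L,\qquad \beta:=2e^{-L/3}.
$$

Then $\beta<0.005$ and $\beta L<0.09$. Let $E$ be the event $\{M(Y)<1-e^{-L/3}\}$. On $E$, the density $M/P$ is less than one. Since $\mathbb E[1-M(Y_0)]=\varepsilon$, Markov's inequality gives

$$
\mathbb P(E)\le\varepsilon e^{L/3}=e^{-L}.
$$

Outside $E$ we have $1-\Phi(H)\le e^{-L/3}$, so $H>2$. The Mills bound $\phi(H)/H\le(1+H^{-2})(1-\Phi(H))$ then gives $\lambda(H)/H\le\beta$. By (4),

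$$
\mathbb E[u(Y)^2\mathbf 1_{E^c}]\le\beta S. \tag{7}
$$

To control the contribution of $E$, apply (A.3) with $h=L\mathbf 1_E$, for which $\mathbb Ee^h\le2$. The logarithmic Sobolev inequality (A.2) for $X$ gives

$$
\mathbb E[f(X)^2\mathbf 1_E]\le\frac2L\|f\|_*^2. \tag{8}
$$

Since $M$ is log-concave, (A.2) also applies to $Y$, with variance parameter $1-\tau$. Step 3 and (5) give $\mathbb Eu(Y)^2\le S$. Together with (3), this yields

$$
\mathbb E[u(Y)^2\mathbf 1_E]\le\frac1L\Big(\frac{2(1-\tau)S}\tau+S\log2\Big)\le\frac{2S}{\tau L}=\frac S3. \tag{9}
$$

By (5), (7) and (9), we have $b^\top Tb\ge(\frac23-\beta)S\ge0.66\,S$.

Now split the first term of (6) over $E$ and $E^c$, and use (7)–(9):

$$
\begin{aligned}
|\Lambda_b(f)|&\le\Big(\frac{2S}{3L}\Big)^{1/2}\|f\|_*+\big(\beta S\,\mathbb Ef^2\big)^{1/2}+\Big(\frac{6S}L\,\mathbb E|\nabla f|^2\Big)^{1/2}\\
&\le\Big(\frac SL\Big)^{1/2}\Big(\sqrt{2/3}+\sqrt{6+\beta L}\Big)\|f\|_*.
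\end{aligned}
$$

Since $(\sqrt{2/3}+\sqrt{6.09})^2<10.8$, inequality (1) holds with the constant $10.8/(0.66L)$. This is less than $22/\log(1/\varepsilon)$. ∎

The next lemma is needed to pass from log-concavity to concavity, which mixing requires.

**Lemma 1.** *If $C$ is compact and $Z$ is a smooth vector field on $C$, then*

$$
\big(\mathbb E\,\mathsf dZ(X)\big)^2\le2\log(1/P)\,\|Z\|_*^2 .
$$

*Proof.* Write $X=\mathcal T(g)$ as in (A.4), and let $J=\nabla\mathcal T(g)$. The Jacobian equation says that

$$
\log(1/P)=\tfrac12|X-g|^2+g\cdot(X-g)-\log\det J\qquad\text{a.s.}
$$

Gaussian integration by parts gives $\mathbb E[g\cdot(X-g)]=\mathbb E\operatorname{tr}(J-I)$. The eigenvalues $j$ of $J$ lie in $(0,1]$, where $j-1-\log j\ge(1-j)^2/2$. Therefore

$$
\mathbb E\big[|X-g|^2+\|I-J\|_F^2\big]\le2\log(1/P).
$$

A second integration by parts gives $\mathbb E[g\cdot Z(X)]=\mathbb E\operatorname{tr}(\nabla Z(X)J)$. Hence

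$$
\mathbb E\,\mathsf dZ(X)=\mathbb E\big[\operatorname{tr}\big(\nabla Z(X)(I-J)\big)+(g-X)\cdot Z(X)\big].
$$

Cauchy–Schwarz completes the proof. ∎

### 4.2. Second Variation of the Satisfaction Probability

**Proposition 2.** *Let $v_0\in\mathbb R^p$, $\alpha\in\mathbb R$ and $B\in\mathbb R^{p\times p}$. Let $\xi\sim\mathcal N(0,\Gamma)$ be independent of $g$, and put*

$$
P(t):=\mathbb P\big[g+t(v_0+\alpha g+Bg+\xi)\in C\big].
$$

*Let $\eta$ be either constant from Proposition 1. Then, at $t=0$,*

$$
(\log P)''+2\alpha(\log P)'\le\eta\,\langle T,BB^\top\rangle-\langle T,\Gamma\rangle. \tag{10}
$$

*If $P>e^{-1/2}$, then also*

$$
\frac{P''+2\alpha P'}P\le\frac{\eta}{1-2\log(1/P)}\,\langle T,BB^\top\rangle-\langle T,\Gamma\rangle. \tag{11}
$$

The right sides do not involve $v_0$. This is why the mean of $A$ plays no role in Theorem 1.

*Proof.* Put $B_\alpha:=B+\alpha I$ and $v(q):=v_0+B_\alpha q$. For $t$ near zero, the random vector in $P(t)$ has a Gaussian density $\varphi_t$ that is smooth in $t$. Differentiating against test functions gives, at $t=0$,

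$$
\partial_t\varphi_t=-\operatorname{div}(v\varphi_0),\qquad 
\partial_t^2\varphi_t=\sum_{i,j}\partial_i\partial_j\big((v_iv_j+\Gamma_{ij})\varphi_0\big).
$$

Thus $P$, $P'$, $P''$ and $PT$ are $\gamma$-integrals of fixed polynomials over $C$. The set $C$ can be approximated by compact convex sets with $C^\infty$ boundary, in the $\gamma$-measure of the symmetric difference. Each choice of $\eta$ is continuous on an open range of $\varepsilon$. We may therefore assume that $C$ is compact with $C^\infty$ boundary.

Let $\nu$ be the outer unit normal, and let $\sigma$ be surface measure on $\partial C$ weighted by $\varphi_0/P$. The divergence theorem reads $\mathbb E\,\mathsf dU(X)=\int U\cdot\nu\,d\sigma$. In particular, $\Lambda_b(f)=\int f\,b\cdot\nu\,d\sigma$. With $c:=\int v\cdot\nu\,d\sigma$, we obtain

$$
\frac{P'}P=-c,\qquad \frac{P''}P=\int\big[(v\cdot\nu)\,\mathsf dv+\nu\cdot B_\alpha v\big]\,d\sigma-\langle T,\Gamma\rangle. \tag{12}
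$$

For smooth vector fields $U,V$, with $(\nabla V)_{ij}=\partial_jV_i$, the product rule gives

$$
\mathsf d\big(U\,\mathsf dV-\nabla V\,U\big)=\mathsf dU\,\mathsf dV-U\cdot V-\operatorname{tr}(\nabla U\,\nabla V).
$$

Let $\mathcal B(U,V)$ be the expectation of the right side at $X$. This form is symmetric, and

$$
\mathcal B(U,V)=\int\big[(U\cdot\nu)\,\mathsf dV-\nu\cdot\nabla V\,U\big]\,d\sigma. \tag{13}
$$

Suppose that $U\cdot\nu=0$ on $\partial C$. Differentiating this relation along $U$ shows that $-\nu\cdot\nabla U\,U=U\cdot\partial_U\nu$. This is the second fundamental form, which is nonnegative by convexity. Hence

$$
\mathcal B(U,U)\ge0\qquad\text{whenever $U$ is tangent to }\partial C. \tag{14}
$$

By (A.5), there is a smooth gradient field $Z$ with $\mathsf dZ=c$ in $C$ and $Z\cdot\nu=v\cdot\nu$ on $\partial C$. Since $\nabla Z$ is symmetric, $\mathcal B(Z,Z)=c^2-\|Z\|_*^2$. Apply (14) to $U=v-Z$, and evaluate $\mathcal B(v,v)$ and $\mathcal B(Z,v)$ by (13):

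$$
0\le-\int\big[(v\cdot\nu)\,\mathsf dv+\nu\cdot B_\alpha v\big]\,d\sigma+2\int\nu\cdot B_\alpha Z\,d\sigma+c^2-\|Z\|_*^2. \tag{15}
$$

By Proposition 1 and Cauchy–Schwarz,

$$
\int\nu\cdot B_\alpha Z\,d\sigma=\alpha c+\sum_j\Lambda_{Be_j}(Z_j)\le\alpha c+\big(\eta\langle T,BB^\top\rangle\big)^{1/2}\|Z\|_*.
$$

Combining this with (12) and (15) gives

$$
\frac{P''+2\alpha P'}P\le c^2-\|Z\|_*^2+2\big(\eta\langle T,BB^\top\rangle\big)^{1/2}\|Z\|_*-\langle T,\Gamma\rangle.
$$

For (10), subtract $c^2=(P'/P)^2$ from both sides and maximize the right side over $\|Z\|_*$. For (11), use $c^2\le2\log(1/P)\|Z\|_*^2$ from Lemma 1 and then maximize. ∎

## 5. Concavity along Segments and Proofs of Convexity

### 5.1. A Common Parametrization for All Components

Fix two decisions $(x_0,y_0)$ and $(x_1,y_1)$, and let $(x_t,y_t)$, $t\in[0,1]$, be the segment between them. For $s\in\mathcal S$, abbreviate $G(t):=G(s;x_t,y_t)$.

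**Proposition 3.** *Let Assumption 1 hold. There is a function $\vartheta:[0,1]\to[0,1]$, depending only on $x_0$, $x_1$ and $\Omega$, with the following properties for every $s\in\mathcal S$.*

*(i) If $G(0),G(1)\ge1-\varepsilon_0$, then*

$$
G(t)\ge(1-\vartheta(t))\,G(0)+\vartheta(t)\,G(1)\qquad\text{for all }t\in[0,1]. \tag{16}
$$

*(ii) If $G(0),G(1)\ge\theta$, with $\theta$ as in Theorem 1(ii), then (16) holds with $\log G$ in place of $G$.*

When $x_0$ and $x_1$ are linearly independent, $\vartheta(t)$ is the fraction of the angle between them swept by $x_t$, measured in the inner product $\Omega$.

*Proof.* We may assume that $C\ne\mathbb R^p$. Put $\theta_*:=1-\varepsilon_0$ in case (i) and $\theta_*:=\theta$ in case (ii). In both cases $\theta_*>1/2$. Write $Ax_t+y_t=\mu_t+\tilde Ax_t$, where $\tilde A$ is centered and $\mu_t$ is affine in $t$.

Consider an endpoint $i\in\{0,1\}$. If $x_i=0$, then $\mu_i\in C$. If $x_i\ne0$, then $\mu_i\in\operatorname{int}C$, since otherwise $C$ would lie in a halfspace of probability $1/2$. Hence $\mu_t\in C$ for all $t$.

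**Step 1: segments that meet $x=0$.** Suppose that $x_{t_0}=0$ for some $t_0$. For $t\le t_0$, the vector $Ax_t+y_t$ is a convex combination of $Ax_0+y_0$ and $\mu_{t_0}\in C$. Hence $G(t)\ge G(0)$. Likewise $G(t)\ge G(1)$ for $t\ge t_0$. We can take $\vartheta=\mathbf 1_{\{t>t_0\}}$.

From now on, $x_t\ne0$ on $[0,1]$. Then $G$ is smooth and $\mu_t\in\operatorname{int}C$. Define

$$
\varrho(t):=(x_t^\top\Omega x_t)^{1/2},\qquad \vartheta(t):=\int_0^t\varrho^{-2}\Big/\int_0^1\varrho^{-2}.
$$

**Step 2: concavity where $G\ge\theta_*$.** Fix $t$ with $G(t)\ge\theta_*$. Put $\alpha:=\varrho'(t)/\varrho(t)$. Then $x_1-x_0=\alpha x_t+h$ with $h^\top\Omega x_t=0$. Let $\Sigma\succ0$ be the covariance of $\tilde Ax_t$, and set $g:=\Sigma^{-1/2}\tilde Ax_t$. Gaussian regression gives

$$
\Sigma^{-1/2}\tilde Ah=Bg+\xi,
$$

where $\xi\sim\mathcal N(0,\Gamma)$ is independent of $g$. Thus $G(t+\cdot)$ has the form treated in Proposition 2, for the set $\Sigma^{-1/2}(C-\mu_t)$.

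We claim that $BB^\top\preceq\omega\Gamma$. Take linear forms $a^\top\tilde Ax_t$ and $a'^\top\tilde Ah$ with variance one and correlation $r$. Their coefficient vectors $x_t\otimes a$ and $h\otimes a'$ are orthogonal for $\Omega\otimes R$. The sum and the difference of these vectors therefore have the same $\Omega\otimes R$-norm. Assumption 1 gives $1+|r|\le\kappa(1-|r|)$, which is equivalent to $r^2/(1-r^2)\le\omega$.

Now take any $b$ with $B^\top b\neq0$. The forms $b^\top Bg$ and $b^\top(Bg+\xi)$ have squared correlation $|B^\top b|^2/(|B^\top b|^2+b^\top\Gamma b)$. Hence $|B^\top b|^2\le\omega\,b^\top\Gamma b$, which proves the claim. Since $T\succeq0$,

$$
\langle T,BB^\top\rangle\le\omega\langle T,\Gamma\rangle.
$$

In case (i), the right side of (11) is therefore nonpositive once $\omega\eta\le1-2\log(1/G(t))$. We check this in both ranges of $\kappa$.

- If $\kappa\le4$, use Proposition 1(a). Then $\omega\le9/16$ and $\eta\le1.31$. So $\omega\eta<0.74$, while $1-2\log(1/G(t))>0.78$.
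- If $\kappa>4$, use Proposition 1(b). Then $\omega\eta\le\frac\kappa4\cdot\frac{22}{6\kappa}=\frac{11}{12}$, while $1-2\log(1/G(t))>0.99$.

We conclude that $(\varrho^2G')'=\varrho^2(G''+2\alpha G')\le0$ at $t$.

In case (ii), Proposition 1(a) gives $\omega\eta\le1$, because $\lambda(z)/z$ is decreasing. Then (10) gives $(\varrho^2(\log G)')'\le0$.

Consequently, if $G\ge\theta_*$ on all of $[0,1]$, then $G$ (respectively $\log G$) is a concave function of $\vartheta$. The desired inequality then follows.

**Step 3: the segment stays in this region.** For $\varsigma\in(0,1]$, put

$$
G_\varsigma(t):=\mathbb P[\mu_t+\varsigma\tilde Ax_t\in C].
$$

Scaling the covariance preserves Assumption 1, so Step 2 applies to every $G_\varsigma$. The function $\min_tG_\varsigma(t)$ is continuous in $\varsigma$. It tends to one as $\varsigma\downarrow0$, because the segment $\{\mu_t\}$ is a compact subset of $\operatorname{int}C$.

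Suppose that $\min_tG_1(t)<\theta_*$. Then $\min_tG_\varsigma(t)=\theta_*$ for some $\varsigma<1$. By Step 2, this minimum is attained at an endpoint $i\in\{0,1\}$. However, $(C-\mu_i)/\varsigma$ contains $C-\mu_i$ in its interior, so $G_\varsigma(i)>G_1(i)\ge\theta_*$. This is a contradiction. Hence $G=G_1\ge\theta_*$ on $[0,1]$. ∎

*Proof of Theorem 1.* Let both endpoints lie in $\mathcal F(\theta)$. In either case, Proposition 3 gives $G(t)\ge\min\{G(0),G(1)\}\ge\theta$. ∎

### 5.2. Mixtures and Ambiguity Sets

We need one comparison between nearby components.

**Lemma 2.** *Let $s=(m,Q)$ and $s'=(m',Q')$ satisfy $\delta I\preceq Q,Q'\preceq\kappa\delta I$. For every Borel set $E$,*

$$
\mathcal N(s')(E)^{2\kappa+1}\le e^{3d_{\rm BW}^2(s,s')/\delta}\,\mathcal N(s)(E).
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* The set $\mathcal K$ is an intersection of sets that are convex by Theorem 1.

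Let both endpoints lie in $\mathcal F(\theta)\cap\mathcal K$. Inequality (16) holds for every $s\in\mathcal S$ with the same weight $\vartheta(t)$. Integrating it against any $\pi\in\mathfrak D$ gives $\int G(s;x_t,y_t)\,d\pi(s)\ge\theta$. Hence $\mathcal F(\theta)\cap\mathcal K$ is convex.

Now let $(x,y)\notin\mathcal K$, and let $E$ be the event $\{Ax+y\notin C\}$. Some $s'\in\mathcal S$ satisfies $\mathcal N(s')(E)>\varepsilon_0$.

- In case (i), the Neyman–Pearson lemma shows that the atom associated with $s'$ gives $E$ probability greater than $\Phi(\Phi^{-1}(\varepsilon_0)-D)$.
- In case (ii), Lemma 2 gives $\mathcal N(s)(E)>\varepsilon_0^{2\kappa+1}e^{-3D^2/\delta}$ for all $s\in\mathcal S$ within distance $D$ of $s'$.

In both cases, some mixture in $\mathfrak D$ gives $E$ probability greater than $1-\theta$. Thus $(x,y)\notin\mathcal F(\theta)$. ∎

**Remark 1 (Linear cuts).** Suppose that $\mathcal F(\theta)\subseteq\mathcal K$ and that $\mathcal X$ is convex. Then every local minimizer of (DR-J) is global. Moreover, let $\bar G$ be the satisfaction probability of a finite mixture in $\mathfrak D$. Let $(\bar x,\bar y)\in\mathcal K$ satisfy $\bar x\ne0$ and $\bar G(\bar x,\bar y)\le\theta$. By (16), $\bar G\ge\bar G(\bar x,\bar y)$ along the segment to any feasible point. Hence

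$$
\nabla\bar G(\bar x,\bar y)\cdot(x-\bar x,\ y-\bar y)\ge0
$$

is valid on $\mathcal F(\theta)$. In this regime, worst-case mixtures supply valid linear cuts, which need no binary variables.

## 6. Sharpness of the Probability Level

*Proof of Theorem 3.* Put $z:=\Phi^{-1}(\sqrt\theta)$ and $r:=(\kappa-1)/(\kappa+1)$, so that $\omega=r^2/(1-r^2)$. We first show that

$$
z\,(z+\lambda(z))<\omega. \tag{17}
$$

This is clear for $z<0$. For $z\ge0$, we have $1-\theta\le2(1-\Phi(z))\le e^{-z^2/2}$, so $z^2\le\kappa/4-1$. Also $z\lambda(z)\le2z\phi(z)<1/2$. Since $\omega>\kappa/4-1/2$, inequality (17) follows.

Set $d:=-r/(z+\lambda(z))$ and $\beta:=d+rz$. Let the two rows of $A$ be independent, with laws

$$
\mathcal N\big(-e,\operatorname{diag}(\kappa,1)\big)\quad\text{and}\quad\mathcal N\big(e,\operatorname{diag}(1,\kappa)\big),\qquad e:=\tfrac\beta2\sqrt{\kappa+1}\,(1,-1).
$$

Take $b=z\sqrt{\kappa+1}\,(1,1)$ and $x_t=(1+t,1-t)$. Then

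$$
G(t):=\mathbb P[Ax_t\le b]=\Phi(\zeta(t))\,\Phi(\zeta(-t)),\qquad \zeta(t):=\frac{z+\beta t}{\sqrt{1+2rt+t^2}}.
$$

We have $\zeta(0)=z$, $\zeta'(0)=d$ and $\zeta''(0)=-2rd-z(1-r^2)$. By (17),

$$
(\log G)''(0)=2\lambda(z)\big[\zeta''(0)-(z+\lambda(z))d^2\big]=2\lambda(z)\Big[\frac{r^2}{z+\lambda(z)}-z(1-r^2)\Big]>0.
$$

Since $G$ is even, $G(\pm t_0)>G(0)=\theta$ for some $t_0>0$. Decreasing both coordinates of $b$ slightly gives $G(0)<\theta<G(\pm t_0)$. The points $x_{\pm t_0}$ are then feasible, and their midpoint is not. ∎

**Remark 2.** The factor $w$ in Theorem 2(i) cannot be removed. Give the Gaussian above weight $w$, and give weight $1-w$ to a copy whose mean entries are lowered by a large constant. The risk of the copy at $x_0$ and $x_{\pm t_0}$ is arbitrarily small. The feasible set of the mixture is therefore nonconvex at risk $w(1-\theta)$.

## 7. Conclusion

A bound on the conditioning of a Gaussian coefficient matrix makes joint chance constraints with any closed convex safe set convex above a level that does not depend on the dimensions or the mean. The worst-case risk threshold is $e^{-\Theta(\kappa)}$. Under a common conditioning bound, the underlying inequality has the same weights for all components, so it extends to ambiguity sets of Gaussian mixtures.

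The constant in the exponent lies between $1/8$ and $6$, and we have not determined it. The levels of Theorem 1 reach ordinary service targets only for $\kappa$ up to about five, and those of Theorem 2(ii) are much stricter. We also make no running-time claim, since evaluating the worst case over an ambiguity set is a separate problem.

## Appendix A. Known Results and Tools

**(A.1) Ehrhard's inequality [9].** For convex sets $C_0,C_1$ with Gaussian measures in $(0,1)$, and $t\in[0,1]$,

$$
\Phi^{-1}\big(\gamma((1-t)C_0+tC_1)\big)\ge(1-t)\,\Phi^{-1}(\gamma(C_0))+t\,\Phi^{-1}(\gamma(C_1)).
$$

Applied to translates, it shows that $q\mapsto\Phi^{-1}(\mathcal N(q,\tau I)(C))$ is concave.

**(A.2) Poincaré and logarithmic Sobolev inequalities [1, 3].** Let a probability measure have a log-concave density with respect to $\mathcal N(q,\tau I)$. The density may vanish outside a convex set. Then every Lipschitz $f$ satisfies

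$$
\operatorname{Var}f\le\tau\,\mathbb E|\nabla f|^2,\qquad \operatorname{Ent}(f^2)\le2\tau\,\mathbb E|\nabla f|^2,
$$

where $\operatorname{Ent}(f^2):=\mathbb E[f^2\log f^2]-\mathbb Ef^2\log\mathbb Ef^2$.

**(A.3) Gibbs variational inequality.** For random variables $f$ and $h$, with $f$ square integrable and $h$ bounded,

$$
\mathbb E[f^2h]\le\operatorname{Ent}(f^2)+\mathbb Ef^2\,\log\mathbb Ee^h.
$$

**(A.4) Caffarelli's contraction theorem [5].** Let $C$ be convex with $P=\gamma(C)>0$. The Brenier map $\mathcal T$ from $\gamma$ to $\gamma(\cdot\cap C)/P$ is a $1$-Lipschitz gradient of a convex function. By [18], it satisfies

$$
P\,e^{-|q|^2/2}=e^{-|\mathcal T(q)|^2/2}\det\nabla\mathcal T(q)\qquad\text{for almost every }q.
$$

**(A.5) The Neumann problem ([11]; see also [15]).** Let $C$ be a compact convex body with $C^\infty$ boundary, and let $h\in C^\infty(\partial C)$. With $\sigma$ as in Section 4.2, put $c=\int h\,d\sigma$. There is a function $\psi$, smooth up to the boundary, with $\Delta\psi-q\cdot\nabla\psi=c$ in $C$ and $\partial_\nu\psi=h$ on $\partial C$.

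## Appendix B. Omitted Proof

*Proof of Lemma 2.* After an affine change of coordinates, $\mathcal N(s)=\mathcal N(0,I)$ and $\mathcal N(s')=\mathcal N(a,\operatorname{diag}(l_i))$. Here $1/\kappa\le l_i\le\kappa$ and $|a|^2\le|m-m'|^2/\delta$.

Let $\mathcal L=d\mathcal N(s')/d\mathcal N(s)$ and $\beta=1/(2\kappa)$. Then $|\beta(l_i-1)|\le1/2$, and Gaussian integration gives

$$
\log\int\mathcal L^{1+\beta}\,d\mathcal N(s)=\sum_i\Big[-\frac\beta2\log l_i-\frac12\log\big(1-\beta(l_i-1)\big)+\frac{\beta(1+\beta)a_i^2}{2(1-\beta(l_i-1))}\Big].
$$

Use $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, together with $l-1-\log l\le(l-1)^2/l$ and $\beta\le1/(2l_i)$. The sum is then at most

$$
\beta\Big[\frac34\sum_i\frac{(l_i-1)^2}{l_i}+\frac32|a|^2\Big].
$$

Let $F,F'$ attain the minimum in the definition of $d_{\rm BW}$, and put $N=F^{-1}F'$. The singular values of $N$ are $\sqrt{l_i}$, so

$$
\sum_i\frac{(l_i-1)^2}{l_i}=\|N-N^{-\top}\|_F^2=\big\|F^{-1}(F'-F)+\big(F'^{-1}(F'-F)\big)^\top\big\|_F^2\le\frac4\delta\|F'-F\|_F^2.
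$$

Thus $\int\mathcal L^{1+\beta}\,d\mathcal N(s)\le\exp\big(3\beta\,d_{\rm BW}^2(s,s')/\delta\big)$. Hölder's inequality gives

$$
\mathcal N(s')(E)\le\big(e^{3d_{\rm BW}^2(s,s')/\delta}\,\mathcal N(s)(E)\big)^{\beta/(1+\beta)}.
$$

Since $\beta/(1+\beta)=1/(2\kappa+1)$, the lemma follows. ∎
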